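\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Optimal asymptotic cloning of arbitrary smooth families of classical and quantum states}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the conversion of $n$ copies of an unknown state into $rn$ copies, with $r>1$ fixed and $n$ large. Matsumoto showed that the optimal loss is the same for all smooth $m$-parameter families of probability distributions. We extend his theorem to every smooth family of density matrices of constant rank, and find when this universality survives.

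For every family, the optimal fidelity is given by a finite dimensional variational formula. It lies between $r^{-m/4}$ and the classical value $(2\sqrt r/(1+r))^{m/2}$. It equals the classical value if and only if the logarithmic derivatives commute on average, in particular for every one-parameter family. We give it in closed form for all families of pure states. We also give the trace norm loss in closed form for a class that contains the classical families, the unitary orbits and the states of any fixed rank.

The main step is to prove that Gaussian amplifiers maximize the fidelity when a Gaussian state is shifted along an arbitrary subspace of phase space.
\end{abstract}

\section{Introduction}

An approximate cloner turns $n$ copies of an unknown state into something close to $n'>n$ copies. How close it can come depends on the family from which the state is drawn. This paper treats arbitrary smooth families, in the limit $n\to\infty$, $n'/n\to r>1$.

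For probability distributions the question goes back to work on the information in additional observations \cite{LeCam,Helgeland,Mammen}, and it has returned under the name of sample amplification \cite{AGHSV}. Matsumoto \cite{Matsumoto} proved that the optimal loss for a smooth $m$-parameter family is
\begin{equation}\label{classical}
\|\N(0,r\one_m)-\N(0,\one_m)\|_1,
\end{equation}
whatever the family, and proposed an extension to quantum systems.

Quantum results are available for special families. They include all pure states \cite{Werner}, several group orbits of pure states \cite{CY,HLVG}, displaced thermal states \cite{GM} and mixed qubits \cite{BGA}. The closest work is that of Fei and Wang \cite{FW}. They found the limiting fidelity for the family of all full-rank states with simple spectrum, for the unitary orbits of such states, and for normalized projections. They leave the other degenerate and rank-deficient spectra open.

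In these mixed-state problems, every relevant mode of the limiting Gaussian state is shifted in both quadratures. A covariant amplifier is then necessarily linear, with independent noise. For a general family the shift runs over an arbitrary subspace of phase space, and this structure is lost.

We now describe the results. Let $L_1,\dots,L_m$ be the symmetric logarithmic derivatives at a point $\rho$ of the family, and define real matrices by
\[
\tr\rho L_jL_k=J_{jk}+i\tilde J_{jk},\qquad \Xi=J^{-1/2}\tilde JJ^{-1/2}.
\]
Let $c=\dim\ker\Xi$, let $\pm i\beta_j$ with $0<\beta_j\le1$ be the other eigenvalues of $\Xi$, and put
\begin{equation}\label{Pi}
p_j=\frac{2\beta_j}{1+\beta_j},\qquad
\Pi_r(\Xi)=\N(0,r\one_c)\otimes\bigotimes_j\mathrm{Ge}(p_j/r),\qquad
\kappa_r=\frac{2\sqrt r}{1+r}.
\end{equation}
Here $\mathrm{Ge}(p)$ is the geometric distribution with weights $p(1-p)^k$, $k\ge0$.

For trace norm and for fidelity, the local minimax loss converges to the loss of amplifying a Gaussian shift family. In each case one sequence of cloners attains the limit at all points (Theorem \ref{main}). The limit is evaluated as follows.

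\begin{enumerate}
\item For every family, the optimal root fidelity $F_r$ is the value of an optimization over two matrices, because Gaussian amplifiers are optimal (Theorem \ref{gauss}).

\item For every family, in every dimension,
\begin{equation}\label{sandwich}
r^{-m/4}\le F_r\le\kappa_r^{m/2},\qquad\text{and}\qquad
F_r=\kappa_r^{m/2}\iff\Xi=0
\end{equation}
(Theorem \ref{universal}). Both bounds are sharp. The upper bound is the fidelity of the two distributions in (\ref{classical}). Thus the classical value persists exactly under the condition that makes the quantum Cram\'er--Rao bound asymptotically attainable \cite{RJD}. The states themselves need not commute.

\item If the family is invariant in the sense of Holevo (see Section \ref{settings}), the optimal trace norm loss and fidelity are
\begin{gather}
\|\Pi_r(\Xi)-\Pi_1(\Xi)\|_1,\label{trace}\\
F(\Pi_r(\Xi),\Pi_1(\Xi))=\kappa_r^{c/2}\prod_j\frac{\sqrt r+\sqrt{(1-p_j)(r-p_j)}}{r+1-p_j}\label{product}
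\end{gather}
(Theorem \ref{invariant}). This covers the classical families, where (\ref{trace}) is (\ref{classical}). It also covers all unitary orbits and the manifolds of states of fixed rank, with arbitrary multiplicities. The values in \cite{FW} are instances of (\ref{product}).

\item Formula (\ref{product}) holds for every family of pure states, invariant or not (Theorem \ref{pure}).
\end{enumerate}

The classical theorem is strengthened as well. The cloner of \cite{Matsumoto} requires exponential moments of the score and a given $\sqrt n$-consistent estimator, and it reaches (\ref{classical}) pointwise through three iterated limits. Here smoothness, identifiability and nonsingular information suffice. A single sequence of cloners works uniformly on compact sets, which also gives the global minimax loss.

The reduction to a Gaussian amplifier follows the plan of \cite{Matsumoto}. Theorem \ref{invariant} uses the stochastic ordering idea of \cite{GM}; compare the Gaussian converse in \cite{FW}. Theorem \ref{gauss} combines a multiplicativity theorem of Berta and Tomamichel \cite{BT}, the doubling argument of Lieb \cite{Lieb}, and Holevo's projection onto linear observables \cite{Holevo}.

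Section 2 solves the amplification problem for Gaussian shift families. Section 3 proves the uniform form of local asymptotic normality that we need, constructs the cloner, and shows that it is minimax. Section 4 lists what remains open.

\section{Gaussian shift family}

\subsection{From cloning to amplification}

States are normal states on a von Neumann algebra. A channel $\Lambda$ is the predual of a normal unital completely positive map $\Lambda^*$. The fidelity $F(\omega,\sigma)=\|\sqrt\omega\sqrt\sigma\|_1$ is at least the absolute overlap of any two vectors inducing $\omega$ and $\sigma$. By Alberti's theorem \cite{Alberti},
\begin{equation}\label{alberti}
F(\omega,\sigma)=\inf_Z\tfrac12\{\omega(Z)+\sigma(Z^{-1})\},
\end{equation}
where $Z$ runs over the positive invertible elements.

Throughout, $\dd$ is either the trace norm distance or the Bures distance $\sqrt{2-2F}$. Both are metrics bounded by $2$ and contracted by channels, and $\dd^2$ is convex. Also $2-2F(\omega,\sigma)\le\|\omega-\sigma\|_1$.

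Let $\Omega$ be a real antisymmetric $l\times l$ matrix. A \emph{Weyl system with matrix $\Omega$} is a strongly continuous family of unitaries $W(f)=e^{if\cdot R}$, $f\in\R^l$, such that
\begin{equation}\label{weyl}
W(f)W(g)=e^{-if\cdot\Omega g}\,W(f+g).
\end{equation}
In a suitable orthonormal basis, $R$ consists of $c=\dim\ker\Omega$ classical variables $x$ and $q=(l-c)/2$ modes. Their algebra is
\[
\A_\Omega=L^\infty(\R^c)\,\bar\otimes\,\mathcal B(L^2(\R^q)).
\]
By the Stone--von Neumann theorem, a Weyl system gives a normal representation of $\A_\Omega$ whenever its classical variables have absolutely continuous joint spectrum. This holds for each linear substitution of variables used below.

For a real matrix $S>0$ with $S+i\Omega\ge0$, let $\N(v,S)$ be the state with characteristic function $e^{if\cdot v-f\cdot Sf/2}$. The translation $\alpha_v$ multiplies $W(f)$ by $e^{if\cdot v}$. We write $\omega_v=\omega\circ\alpha_v$; this is norm continuous in $v$.

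A \emph{Gaussian shift family} $(\Omega,V)$, with $\|\Omega\|\le1$ and $V\subset\R^l$ a subspace of dimension $m$, is
\[
G_v=\N(v,\one),\qquad v\in V.
\]
We write $\Omega_V$ for the compression of $\Omega$ to $V$. For integer $r$, an orthogonal mixing of the copies turns $G_v^{\otimes r}$ into $G_{\sqrt rv}\otimes G_0^{\otimes(r-1)}$. So cloning amounts to amplification. For real $r>1$ and $E\subset V$, define
\[
D_r(E)=\inf_\Lambda\sup_{v\in E}\dd(\Lambda G_v,G_{\sqrt rv}),\qquad D_r=D_r(V),
\]
\[
F_r=\sup_\Lambda\inf_{v\in V}F(\Lambda G_v,G_{\sqrt rv}).
\]
A channel is \emph{covariant} if $\Lambda(\omega_v)=(\Lambda\omega)_{\sqrt rv}$ for all $\omega$ and all $v\in V$. Its loss does not depend on $v$.

One covariant channel is the standard amplifier $\Lambda_r$. It sends $x$ to $\sqrt rx$ and each annihilation operator $a_j$ to $\sqrt r\,a_j+\sqrt{r-1}\,b_j^*$, with the idler $b_j$ in the vacuum. The states $G_0$ and $\Lambda_rG_0$ are diagonal in $x$ and the photon numbers $n_1,\dots,n_q$, with distributions $\Pi_1(\Omega)$ and $\Pi_r(\Omega)$. In particular $\Lambda_sG_0\ge s^{-l/2}G_0$. Composing any amplifier with $\Lambda_s$ therefore gives
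\begin{equation}\label{continuity}
D_{rs}\le D_r+2(1-s^{-l/2})^{1/2},\qquad s>1.
\end{equation}

\subsection{Bounded shifts and covariant amplifiers}

The following is a Hunt--Stein argument.

\begin{lemma}\label{covariant}
The loss $D_r$ is attained by a covariant channel. Moreover $D_r=\sup_ED_r(E)$, where $E$ runs over the finite subsets of $V$.
\end{lemma}

\begin{proof}
Let $\delta=\sup_ED_r(E)\le D_r$. It suffices to find a covariant channel with loss at most $\delta$.

The unital completely positive maps $\Phi$ on $\A_\Omega$, normal or not, form a compact convex set under pointwise weak$^*$ convergence. Extend $\dd$ to non-normal states by the dual norm or by (\ref{alberti}). Then $\dd(G_v\circ\Phi,G_{\sqrt rv})^2$ is convex and lower semicontinuous in $\Phi$. By the finite intersection property, the maps with loss at most $\delta$ at every $v\in V$ form a nonempty compact convex set. This set is preserved by the commuting continuous affine maps $\Phi\mapsto\alpha_v\Phi\alpha_{-\sqrt rv}$, $v\in V$. The Markov--Kakutani theorem gives a common fixed point $\Phi$.

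Let $\Lambda'\omega$ be the normal part of $\omega\circ\Phi$. The normal part is cut out by a central projection of the bidual, so $\Lambda'$ is linear and completely positive. It is covariant, because automorphisms preserve normal and singular parts. Hence $e=1-\Lambda'^*(1)$ is fixed by each $\alpha_v$, $v\in V$, and
\[
\Lambda\omega=\Lambda'\omega+\Lambda_r(e^{1/2}\omega e^{1/2})
\]
is a covariant channel.

Write $G_0\circ\Phi=\nu+\sigma$ with $\nu$ normal and $\sigma$ singular. Then $\Lambda G_0=\nu+\nu'$ with $\nu'\ge0$ and $\|\nu'\|=\|\sigma\|$. For the trace norm,
\[
\|\Lambda G_0-G_0\|\le\|\nu-G_0\|+\|\sigma\|=\|\nu+\sigma-G_0\|\le\delta.
\]
For the fidelity, $\sigma$ vanishes on a net of projections $e_i\uparrow1$ \cite[Theorem III.3.8]{Takesaki}. Insert $e_iZe_i+\eps$ in (\ref{alberti}), pass to the limit in $i$, and let $\eps\downarrow0$. This gives $F(\nu+\sigma,G_0)\le F(\nu,G_0)\le F(\Lambda G_0,G_0)$.
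\end{proof}

\subsection{Amplifier for invariant shifts}

\begin{lemma}\label{noise}
Let $W'$ be a Weyl system with matrix $(1-r)\Omega$ and let $e$ be a unit vector. Let $\omega$ be the state on $\A_\Omega$ with
\begin{equation}\label{noisy}
\omega(W(f))=e^{-r|f|^2/2}\langle e,W'(f)e\rangle .
\end{equation}
Then $\dd(\omega,G_0)\ge\dd(\Lambda_rG_0,G_0)$.
\end{lemma}

\begin{proof}
The state $\omega$ is that of $\sqrt rR+R'$, where $R$ is in the state $G_0$ and the noise $R'$ is independent of it. Let $\varphi$ be a bounded function of $(|x|,n_1,\dots,n_q)$ that is nonincreasing in each argument. We claim that
\begin{equation}\label{order}
\omega(\varphi)\le(\Lambda_rG_0)(\varphi).
\end{equation}
Both $\varphi$ and $G_0$ are invariant under the phase rotations of each mode, so we may average the noise over these rotations. It becomes a mixture of configurations with a fixed classical vector $y$ and idlers in number states $|k_j\rangle$.

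In each configuration the outputs $|\sqrt rx+y|,n_1,\dots,n_q$ are independent. The first is stochastically smallest at $y=0$, by Anderson's inequality. The output $n_j$ is stochastically smallest at $k_j=0$, as shown in the appendix. This proves (\ref{order}).

The likelihood ratio $\lambda=d\Pi_1(\Omega)/d\Pi_r(\Omega)$ is bounded and nonincreasing in each argument. With $\varphi=1_{\{\lambda\ge1\}}$, (\ref{order}) gives
\[
\|\omega-G_0\|_1\ge2(G_0-\omega)(\varphi)\ge2(G_0-\Lambda_rG_0)(\varphi)=\|\Lambda_rG_0-G_0\|_1 .
\]
With $\varphi=Z=\sqrt\lambda+\eps$, (\ref{alberti}) and (\ref{order}) give $F(\omega,G_0)\le F(\Lambda_rG_0,G_0)+\eps$.
\end{proof}

\begin{theorem}\label{invariant}
If $\Omega V\subset V$, then $D_r=\dd(\Pi_r(\Omega_V),\Pi_1(\Omega_V))$ for both choices of $\dd$.
\end{theorem}

\begin{proof}
The system splits as a tensor product over $V$ and $V^\perp$, and the second factor is in a known state. So we may assume $V=\R^l$. The channel $\Lambda_r$ attains the stated value.

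Conversely, let $\Lambda$ be covariant. Then $\Lambda^*(W(f))W(-\sqrt rf)$ is fixed by all translations, so it is a scalar $\chi(f)$. The function $\chi$ is continuous and $\chi(0)=1$. Complete positivity, applied to the matrix $[W(f_j)^*W(f_k)]$, gives
\[
\big[\chi(f_k-f_j)\,e^{i(1-r)f_j\cdot\Omega f_k}\big]_{j,k}\ge0 .
\]
By the GNS construction, $\Lambda G_0$ has the form (\ref{noisy}). Lemmas \ref{covariant} and \ref{noise} finish the proof.
\end{proof}

Summing a geometric series for each mode gives the expression (\ref{product}).

\subsection{Amplifier for arbitrary shifts}

Call a pair $(K,S)$ of real $l\times l$ matrices \emph{feasible} if $S>0$ and
\begin{equation}\label{feasible}
S+i\Omega\ge K(\one+i\Omega)K^T,\qquad Kv=\sqrt r\,v\quad(v\in V).
\end{equation}

\begin{theorem}\label{gauss}
For every Gaussian shift family,
\[
F_r=\sup\big\{F(\N(0,S),\N(0,\one)):(K,S)\text{ feasible}\big\}.
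\]
\end{theorem}

\begin{proof}
Let $(K,S)$ be feasible and let $\eps>0$. Adjoin a system $R'$ with matrix $\Omega-K\Omega K^T$ in the state $\N(0,S+\eps\one-KK^T)$, which exists by (\ref{feasible}). Output $KR+R'$. This channel acts by
\begin{equation}\label{gaussianchannel}
\N(u,\one)\longmapsto\N(Ku,S+\eps\one),\qquad u\in\R^l.
\end{equation}
Letting $\eps\downarrow0$ proves the inequality $\ge$.

For the converse we may assume $\|\Omega\|<1$, so that $G_0$ is faithful. Indeed, for $s>1$ the family $\N(v,s\one)$ is a rescaling of $(\Omega/s,V)$. It tends to $G_v$ in norm, uniformly in $v$, as $s\downarrow1$. Its constraint $S+i\Omega\ge K(s\one+i\Omega)K^T$ is stronger than the one in (\ref{feasible}).

\medskip\noindent\emph{Step 1. The optimal output is unique.}
The outputs $\Lambda G_0$ of covariant channels form a convex set. The function
\[
\omega\mapsto F(\omega,G_0)=\int\tr\big(G_0(x)^{1/2}\omega(x)G_0(x)^{1/2}\big)^{1/2}dx
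\]
is strictly concave, because $\tr\sqrt{\,\cdot\,}$ is strictly concave and $G_0$ is faithful. By Lemma \ref{covariant}, there is thus exactly one covariant output $\omega=\Lambda G_0$ with $F(\omega,G_0)=F_r$. The doubled family $(\Omega\oplus\Omega,V\oplus V)$ likewise has a unique optimal covariant output.

\medskip\noindent\emph{Step 2. The optimal output of the doubled family is $\omega\otimes\omega$.}
The channel $\Lambda\otimes\Lambda$ has fidelity $F_r^2$. We must show that no channel does better.

Fix $\eps>0$. By Lemma \ref{covariant} and the minimax theorem, there is a finitely supported distribution $\pi$ on $V$ with
\begin{equation}\label{bayes}
\sup_{\Lambda'}\sum_v\pi_vF(\Lambda'G_v,G_{\sqrt rv})\le F_r+\eps .
\end{equation}
The left side is
\[
\mathcal F(\rho,\sigma)=\sup_{\Lambda'}F\big((\mathrm{id}\otimes\Lambda')\rho,\sigma\big),
\]
evaluated at $\rho=\sum\pi_v|v\rangle\langle v|\otimes G_v$ and $\sigma=\sum\pi_v|v\rangle\langle v|\otimes G_{\sqrt rv}$, with orthonormal labels $|v\rangle$. Berta and Tomamichel \cite[Proposition 2]{BT} proved that, for finite dimensional bipartite states,
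\[
\mathcal F(\rho\otimes\rho',\sigma\otimes\sigma')=\mathcal F(\rho,\sigma)\,\mathcal F(\rho',\sigma').
\]

This identity carries over to our states. Binning $x$ and truncating the photon numbers gives channels $P_k$ from $\A_\Omega$ to matrix algebras, and channels $Q_k$ back, with $Q_kP_k\nu\to\nu$ for every state $\nu$. Applying $P_k$ to each Gaussian factor therefore changes $\mathcal F(\rho,\sigma)$ and $\mathcal F(\rho^{\otimes2},\sigma^{\otimes2})$ by $o(1)$.

Hence every channel for the doubled family has average fidelity at most $(F_r+\eps)^2$ under $\pi\otimes\pi$. Since $\eps$ is arbitrary, $\Lambda\otimes\Lambda$ is optimal.

\medskip\noindent\emph{Step 3. The state $\omega$ is Gaussian.}
Rotate the two copies of $R$ into each other through an angle $t$. This automorphism preserves $G_0\otimes G_0$ and $V\oplus V$. Conjugation by it preserves covariant channels and their fidelity. By uniqueness it fixes $\omega\otimes\omega$. For $\hat\omega(f)=\omega(W(f))$ this says
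\[
\hat\omega(f)\,\hat\omega(g)=\hat\omega(f\cos t+g\sin t)\,\hat\omega(g\cos t-f\sin t).
\]
Taking $g=0$ shows that $\hat\omega$ is even, hence real, and that $s\mapsto\hat\omega(\sqrt s\,f)$ turns sums into products. By continuity, $\hat\omega=e^{-Q/2}$ with $Q$ continuous and homogeneous of degree two. Taking $t=\pi/4$ gives the parallelogram law for $Q$. So $Q(f)=f\cdot Sf$ for a symmetric matrix $S$. We have $S>0$, since $f\cdot R$ has continuous spectrum for $f\ne0$. Thus $\omega=\N(0,S)$.

\medskip\noindent\emph{Step 4. The matrix $S$ belongs to a feasible pair.}
For every $X\in\A_\Omega$,
\begin{equation}\label{stein}
G_0(R_jX)=\sum_k(\one+i\Omega)_{jk}\,\frac{\partial}{\partial u_k}\N(u,\one)(X)\Big|_{u=0}.
\end{equation}
Indeed, both sides are normal functionals of $X$. At $X=W(f)$ both equal $i((\one+i\Omega)f)_j\,e^{-|f|^2/2}$, by (\ref{weyl}). Put
\[
Y_j=\eps^{-1}\sin(\eps R_j),\qquad X_j=\Lambda^*(Y_j),\qquad
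K^\eps_{jk}=\frac{\partial}{\partial u_k}\N(u,\one)(X_j)\Big|_{u=0}.
\]
The matrix $K^\eps$ is real, and $G_0(R_jR_k)=(\one+i\Omega)_{jk}$. So (\ref{stein}) says that $(K^\eps R)_j$ is the orthogonal projection of $X_j$ onto the complex span of $R_1,\dots,R_l$, for the inner product $G_0(X^*X')$. Together with the Kadison--Schwarz inequality, this gives
\[
[\omega(Y_jY_k)]\ \ge\ [G_0(X_jX_k)]\ \ge\ K^\eps(\one+i\Omega)(K^\eps)^T .
\]
As $\eps\to0$, the left side tends to $S+i\Omega$. Taking traces shows that $K^\eps$ stays bounded.

For $v\in V$, covariance gives $G_v(X_j)=\eps^{-1}\sin(\eps\sqrt r\,v_j)\,e^{-\eps^2S_{jj}/2}$. Hence $K^\eps v\to\sqrt r\,v$. Any limit point $K$ of $K^\eps$ makes $(K,S)$ feasible, and $F(\N(0,S),G_0)=F_r$.
\end{proof}

\subsection{When the classical value survives}

\begin{theorem}\label{universal}
For every Gaussian shift family, $r^{-m/4}\le F_r\le\kappa_r^{m/2}$. The upper bound is attained if and only if $\Omega_V=0$. The lower bound is attained when $V=\R^l$ and $\Omega^2=-\one$.
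\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $(K,S)$ be feasible, and let $P$ be the orthogonal projection onto $V$. The real part of (\ref{feasible}) gives $S\ge KK^T\ge KPK^T=rP$. So the compression $S_V$ is at least $r\one$.

Restrict both states to the subalgebra $\A_{\Omega_V}$, which can only increase the fidelity. There the densities of $\N(0,\one)$ and $\N(0,r\one)$ commute. Let $Z$ be the square root of the ratio of the first to the second. It is bounded, and it is a multiple of the density of a centred Gaussian state $\N(0,T)$. By Plancherel's formula, $\N(0,S_V)(Z)$ is proportional to $\det(S_V+T)^{-1/2}$. It is therefore largest at $S_V=r\one$.

Using $Z+\eps$ in (\ref{alberti}), and then Theorem \ref{gauss}, we get
\[
F_r\le F\big(\N(0,r\one),\N(0,\one)\big)
=\kappa_r^{c/2}\prod_j\frac{\sqrt{(1+\beta_j)(r+\beta_j)}+\sqrt{(1-\beta_j)(r-\beta_j)}}{1+r}.
\]
Here the states, $c$ and $\beta_j$ all refer to $\Omega_V$. Since $\beta_j>0$ and $r>1$, the Cauchy--Schwarz inequality shows that each factor of the product is strictly less than $\kappa_r$. So $F_r\le\kappa_r^{m/2}$, with strict inequality if $\Omega_V\ne0$.

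\medskip\noindent\emph{Equality when $\Omega_V=0$.} With respect to $V\oplus V^\perp$, write
\[
\Omega=\begin{pmatrix}0&-w^T\\ w&\Omega'\end{pmatrix},
\]
and take
\begin{equation}\label{pair}
K=\begin{pmatrix}r^{1/2}\one&0\\0&r^{-1/2}\one\end{pmatrix},\qquad
S=\begin{pmatrix}r\one&0\\0&\one-(1-r^{-1})ww^T\end{pmatrix}.
\end{equation}
Then $S>0$ and
\[
S+i\Omega-K(\one+i\Omega)K^T=0\oplus(1-r^{-1})(\one+i\Omega'-ww^T).
\]
The last bracket is a Schur complement of $\one+i\Omega\ge0$. So the pair is feasible.

Let $L$ be the $m$ commuting components of $R$ along $V$, and let $x\sim\N(0,\one_m)$. For $f\in V^\perp$,
\begin{equation}\label{filter}
G_0\big(u(L)W(f)u'(L)\big)=e^{-|f|^2/2}\,\mathrm E\big[u(x+w^Tf)\,u'(x-w^Tf)\big].
\end{equation}
When $u$ and $u'$ are plane waves, this follows from (\ref{weyl}). Both sides are bounded bilinear forms on $L^2(\N(0,\one_m))$, so it holds on that space.

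Let $M(x)=r^{-m/4}e^{(1-1/r)|x|^2/4}$. For $g\in V$ we have $W(g+f)=W(g/2)W(f)W(g/2)$. Applying (\ref{filter}) to $u=u'=M(x)e^{ig\cdot x/2}$ gives
\[
G_0\big(M(L)W(g+f)M(L)\big)=\exp\Big\{-\tfrac12\big(r|g|^2+|f|^2-(1-r^{-1})|w^Tf|^2\big)\Big\}.
\]
So if a vector $\zeta$ induces $G_0$, then $M(L)\zeta$ induces $\N(0,S)$. Their overlap is $\mathrm EM(x)=\kappa_r^{m/2}$. Hence $F_r\ge\kappa_r^{m/2}$.

\medskip\noindent\emph{Lower bound.} Let $(\Omega,V)$ be arbitrary. Adjoin a system with matrix $-\Omega_V$ in the state $\N(0,\one)$. The compression of $\Omega\oplus(-\Omega_V)$ to the diagonal $\{(v,v):v\in V\}$ is zero. Apply the channel (\ref{gaussianchannel}) given by (\ref{pair}) for this diagonal, with a gain $t>1$ in place of $r$. Then discard the adjoined system.

The input mean is $(v,0)=\frac12(v,v)+\frac12(v,-v)$. So the output mean is
\[
\tfrac12(t^{1/2}+t^{-1/2})\,v=v/\kappa_t ,
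\]
and the output covariance does not depend on $v$. Choose $t$ with $\kappa_t=r^{-1/2}$. The fidelity with $G_{\sqrt rv}$ is then independent of $v$. At $v=0$, in the limit $\eps\downarrow0$, it is at least $\kappa_t^{m/2}=r^{-m/4}$.

The last assertion of the theorem is Theorem \ref{invariant} with $c=0$ and all $p_j=1$.
\end{proof}

\subsection{Amplifier for pure states}

\begin{theorem}\label{pure}
If $\Omega^2=-\one$, then $F_r=F(\Pi_r(\Omega_V),\Pi_1(\Omega_V))$ for every subspace $V$.
\end{theorem}

\begin{proof}
Here $\A_\Omega=\mathcal B(\mathcal H)$, and $G_0$ is given by a vector $\psi$. For $f\in V$, the unitary $U(f)=W(\Omega f)$ implements the translation by $2f$. By (\ref{weyl}), $U$ is a Weyl system with matrix $\Omega_V$, and $\langle\psi,U(f)\psi\rangle=e^{-|f|^2/2}$.

Let $\Lambda$ be covariant, with minimal Stinespring isometry $T:\mathcal H\to\mathcal H\otimes\mathcal H'$. By uniqueness of minimal dilations, there are unique unitaries $U'(f)$ on $\mathcal H'$ such that
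\[
TU(f)=\tilde U(f)T,\qquad \tilde U(f)=U(\sqrt rf)\otimes U'(f).
\]
They form a Weyl system with matrix $(1-r)\Omega_V$, and $\tilde U$ represents $\A_{\Omega_V}$.

For some unit vector $e$ we have $F(\Lambda G_0,G_0)=|\langle\psi\otimes e,T\psi\rangle|$. Through $\tilde U$, the vector $T\psi$ induces $\N(0,\one)$, while $\psi\otimes e$ induces a state of the form (\ref{noisy}). Their overlap is at most the fidelity of these two states. Lemmas \ref{covariant} and \ref{noise} give the inequality $\le$.

Conversely, let $(U',e)$ be the vacuum noise of the standard amplifier for $\Omega_V$, and define $\tilde U$ by the same formula. Then $\psi\otimes e$ induces $\Pi_r(\Omega_V)$. Let $\lambda=d\Pi_1(\Omega_V)/d\Pi_r(\Omega_V)$ act through $\tilde U$, and put $\zeta=\sqrt\lambda\,(\psi\otimes e)$. This vector induces $\N(0,\one)$. So the map $U(f)\psi\mapsto\tilde U(f)\zeta$ preserves inner products, and extends to an isometry on the closed span of the inputs.

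Apply this isometry and discard $\mathcal H'$; on the complement of the span, prepare a fixed state. The fidelity at $v=2f$ is at least
\[
|\langle\tilde U(f)(\psi\otimes e),\tilde U(f)\zeta\rangle|=\langle\psi\otimes e,\zeta\rangle=F(\Pi_r(\Omega_V),\Pi_1(\Omega_V)).\qedhere
\]
\end{proof}

\section{Smooth family}

\subsection{Setting and statement of results}\label{settings}

Let $\Theta\subset\R^m$ be open. We treat two kinds of families $\{\rho_\theta\}_{\theta\in\Theta}$ together.
\begin{description}
\item[(C)] The $\rho_\theta$ are probability densities with respect to a $\sigma$-finite measure $\mu$ on a Polish space. Put $\M=L^\infty(\mu)$ and $H=L^2(\mu)$.
\item[(Q)] The $\rho_\theta$ are $d\times d$ density matrices of constant rank. Let $\M$ be the matrix algebra, acting by left multiplication on the Hilbert--Schmidt space $H$.
\end{description}
In case (C), channels are given by Markov kernels. Allowing kernels with $\mu$-singular output changes nothing, since the singular mass can be moved without increasing the loss.

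We call the family \emph{smooth} if $\theta\mapsto\xi_\theta=\sqrt{\rho_\theta}\in H$ is injective and continuously differentiable, with injective derivative. In case (C) this means identifiability, continuous differentiability in quadratic mean, and nonsingular Fisher information. In case (Q) it is equivalent to the same conditions on $\theta\mapsto\rho_\theta$.

Fix $\theta$, write $\xi=\xi_\theta$, and let $e$ be the projection onto the kernel of $\rho_\theta$. Positivity gives $e(\partial_j\xi)e=0$. So there are self-adjoint $L_j$ with $\partial_j\rho=\frac12(L_j\rho+\rho L_j)$. In case (C) they are the scores $2\partial_j\xi/\xi$.

Let $\K\subset H$ be the real space of vectors $X\xi$. Here $X$ runs over the real span of the scores in case (C), and over all Hermitian matrices of mean zero in case (Q). Its dimension $l$ does not depend on $\theta$. Choose a basis $f_1,\dots,f_l$ of $\K$, orthonormal for the real part of the inner product, and define
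\[
\langle f_j,f_k\rangle=\delta_{jk}+i\Omega_{jk},\qquad
A_{jk}=2\operatorname{Re}\langle f_j,\partial_k\xi\rangle,\qquad V=A\R^m .
\]
Then $L_k\xi=\sum_jA_{jk}f_j$, so $J=A^TA>0$ and $\tilde J=A^T\Omega A$. Hence $\Omega_V$ is orthogonally equivalent to the matrix $\Xi$ of the introduction.

Write $D_r(\theta)$ and $F_r(\theta)$ for the loss and fidelity of the Gaussian shift family $(\Omega,V)$. The family is \emph{invariant} at $\theta$ if $\Omega V\subset V$. This is invariance under Holevo's commutation operator \cite{Holevo}.

\begin{theorem}\label{main}
Let $\{\rho_\theta\}$ be a smooth family, let $n'/n\to r>1$, and let $\dd$ be the trace norm or the Bures distance. Put $\ell_n(\Lambda,t)=\dd(\Lambda(\rho_t^{\otimes n}),\rho_t^{\otimes n'})$.
\begin{enumerate}
\item[(i)] There is one sequence of cloners $\Lambda^n$ such that, for every compact $C\subset\Theta$ and every $a\ge0$,
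\[
\limsup_{n\to\infty}\ \sup_{\theta\in C}\Big\{\sup_{|t-\theta|\le a/\sqrt n}\ell_n(\Lambda^n,t)-D_r(\theta)\Big\}\le0 .
\]
\item[(ii)] For every $\theta\in\Theta$,
\[
\lim_{a\to\infty}\lim_{n\to\infty}\ \inf_\Lambda\sup_{|t-\theta|\le a/\sqrt n}\ell_n(\Lambda,t)=D_r(\theta).
\]
\item[(iii)] If $C\subset\Theta$ is compact and is the closure of its interior, then
\[
\lim_{n\to\infty}\inf_\Lambda\sup_{\theta\in C}\ell_n(\Lambda,\theta)=\sup_{\theta\in C}D_r(\theta).
\]
\end{enumerate}
\end{theorem}

With Section 2, this gives the four statements of the introduction. Here are the principal cases.
\begin{itemize}
\item For a classical family $\Omega=0$, and we recover (\ref{classical}).
\item For the manifold of all states of a given rank, $V=\R^l$. Let $\lambda_1\ge\dots\ge\lambda_d\ge0$ be the eigenvalues of $\rho_\theta$. Each pair of indices with $\lambda_j>\lambda_k$ gives one mode, with $\beta=(\lambda_j-\lambda_k)/(\lambda_j+\lambda_k)$ and $p=1-\lambda_k/\lambda_j$. The number $c+1$ is the sum of the squared multiplicities of the nonzero eigenvalues. Both (\ref{trace}) and (\ref{product}) apply.
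\item A unitary orbit is invariant, with the same modes and $c=0$.
\item For any family of pure states, $\K$ is a complex subspace. So $\Omega^2=-\one$, and (\ref{product}) applies.
\item For any one-parameter family, and any family of real density matrices, $\Xi=0$. So $F_r=\kappa_r^{m/2}$.
\end{itemize}

\subsection{Local asymptotic normality with a moving centre}

Quantum local asymptotic normality in terms of channels is known for faithful states with simple spectrum \cite{KG} and for general unitary models \cite{YT}. We need it at arbitrary spectra and with a moving centre, so we give a proof. Its first step is the passage from Gram matrices to strong convergence for pure states; see \cite{GKG}.

\begin{lemma}\label{lan}
Let $\theta_n\to\theta$. There are channels $\Phi_n$ and $\Psi_n$ such that, uniformly for $h$ in bounded sets,
\[
\big\|\Phi_n(\rho_{\theta_n+h/\sqrt n}^{\otimes n})-G_{Ah}\big\|_1\to0,\qquad
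\big\|\Psi_n(G_{Ah})-\rho_{\theta_n+h/\sqrt n}^{\otimes n}\big\|_1\to0 .
\]
The same holds along any sequence of sample sizes tending to infinity and centres tending to $\theta$.
\end{lemma}

\begin{proof}
\emph{The limit space.} In case (C) put $H_1=\K+i\K$. In case (Q) put $H_1=\{\eta\perp\xi:e\eta e=0\}$. In both cases $H_1$ has complex dimension $l$ and contains each $\partial_j\xi$.

Let $\K'$ consist of the vectors $\xi X$, with $X$ as in the definition of $\K$. The spaces $\K,\K'\subset H_1$ have real dimension $l$, and $\langle X\xi,\xi Y\rangle$ is always real. So they are symplectic complements of each other.

Let $\Gamma$ be the Fock space over $H_1$, with normalized coherent vectors $|g\rangle$ and Weyl operators
\[
W(f)|g\rangle=e^{iR(f)}|g\rangle=e^{i\operatorname{Re}\langle f,g\rangle}|g+if\rangle .
\]
Let $c$ and $q$ refer to $\Omega$. In suitable symplectic coordinates, $\Gamma=L^2(\R^c)\otimes L^2(\R^q)\otimes L^2(\R^q)$, and $W(\K)$ and $W(\K')$ generate $L^\infty\bar\otimes\mathcal B\bar\otimes1$ and $L^\infty\bar\otimes1\bar\otimes\mathcal B$. Thus $W(\K)$ generates a copy of $\A_\Omega$, which is the commutant of $W(\K')$. The vector $|h\cdot\partial\xi\rangle$ induces $G_{Ah}$ on it.

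\medskip\noindent\emph{Embedding.} Put $\xi_n=\xi_{\theta_n}$. Say that unit vectors $\eta_n\in H$ have \emph{type} $(g,\phi)\in H_1\times\R$ if
\[
\sqrt n(\eta_n-\xi_n)\to g,\qquad n\operatorname{Im}\langle\xi_n,\eta_n\rangle\to\phi .
\]
Every type $(g,0)$ occurs: normalize $\xi_n+n^{-1/2}(g-\langle\xi_n,g\rangle\xi_n)$. If $h_n\to h$, then $\xi_{\theta_n+h_n/\sqrt n}$ has type $(h\cdot\partial\xi,0)$. For two sequences of types $(g,\phi)$ and $(g',\phi')$, expansion around $\xi_n$ gives
\[
\langle\eta_n,\eta_n'\rangle^n\to e^{\langle g,g'\rangle-\|g\|^2/2-\|g'\|^2/2+i(\phi'-\phi)}=e^{i(\phi'-\phi)}\langle g|g'\rangle .
\]

Take a dense sequence of distinct $g_j\in H_1$, and vectors $\eta_{n,j}$ of type $(g_j,0)$. Coherent vectors are linearly independent. So for fixed $k$, the map $|g_j\rangle\mapsto\eta_{n,j}^{\otimes n}$, $j\le k$, is asymptotically isometric on their span. Divide it by its norm, extend it by zero, and let $k\to\infty$ slowly. We obtain contractions $\iota_n:\Gamma\to H^{\otimes n}$ such that $\iota_n^*\iota_n\to1$ strongly and
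\begin{equation}\label{embed}
\|\eta_n^{\otimes n}-e^{i\phi}\iota_n|g\rangle\|\to0\quad\text{whenever $\eta_n$ has type $(g,\phi)$.}
\end{equation}

\medskip\noindent\emph{Fluctuation operators.} Let $f=X\xi\in\K$. Truncate $X$ at a slowly growing level and subtract its mean under $\rho_{\theta_n}$. This gives self-adjoint $X_n\in\M$ with
\[
\langle\xi_n,X_n\xi_n\rangle=0,\qquad X_n\xi_n\to f,\qquad\|X_n\|=o(\sqrt n).
\]
For $f\in\K'$, right multiplication gives such operators $X_n$ in the commutant of $\M$.

If $\eta_n$ has type $(g,\phi)$, Taylor's formula shows that $e^{isX_n/\sqrt n}\eta_n$ has type $(g+isf,\ \phi+s\operatorname{Re}\langle f,g\rangle)$. Let $R_n(f)$ be $n^{-1/2}$ times the sum of $X_n$ over the $n$ copies. By (\ref{embed}), for every real $s$ and every $f\in\K\cup\K'$,
\begin{equation}\label{intertwine}
e^{isR_n(f)}\iota_n-\iota_nW(sf)\to0\quad\text{strongly.}
\end{equation}

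For a state $\omega$ on $\A_\Omega$, let $\omega^\eps$ be the result of adding $\N(0,\eps\one)$ noise to its classical variables. We construct both channels with limiting error at most $\|G_0^\eps-G_0\|_1$ along every convergent sequence $h_n$. This gives the same bound uniformly on bounded sets. Letting $\eps\downarrow0$ slowly then proves the lemma.

\medskip\noindent\emph{The channel $\Phi_n$.} Take an ancilla $L^2(\R^c)\otimes L^2(\R^q)$ in a pure state whose first $c$ positions have distribution $\N(0,\eps\one)$. Consider gates $e^{iR(f)\otimes b}$, with $f\in\K$ and $b$ a quadrature of the ancilla. One such gate adds a classical variable to an ancilla position. Three of them move a mode into the ancilla, by acting on the two positions as
\[
(y,z)\to(y,z+y)\to(-z,z+y)\to(-z,y).
\]
So a finite product of these gates leaves the ancilla, restricted to $\A_\Omega$, in the state $G_{Ah}^\eps$ when the input is $|h\cdot\partial\xi\rangle$.

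Define $\Phi_n$ by the same circuit with $R_n(f)\in\M^{\otimes n}$ in place of $R(f)$. By the spectral theorem for $b$ and dominated convergence, (\ref{intertwine}) extends to each gate, and hence to their product. With (\ref{embed}), the output converges in norm to $G_{Ah}^\eps$.

\medskip\noindent\emph{The channel $\Psi_n$.} For a trace class operator $\sigma$ on $\Gamma$, let $\tau_n\sigma$ be the restriction of $\iota_n\sigma\iota_n^*$ to $\M^{\otimes n}$. We claim that
\begin{equation}\label{restrict}
\limsup_n\|\tau_n\sigma\|_1\le\big\|\sigma|_{\A_\Omega}\big\|_1 .
\end{equation}
Suppose first that $\sigma=W(f)\sigma'W(f)^*-\sigma'$ with $f\in\K'$. Then $\tau_n\sigma\to0$ by (\ref{intertwine}), because $R_n(f)$ commutes with $\M^{\otimes n}$. The annihilator of these operators is the commutant of $W(\K')$, which is $\A_\Omega$. By the Hahn--Banach theorem, the distance from any $\sigma$ to their span is $\|\sigma|_{\A_\Omega}\|_1$. Since each $\tau_n$ is a contraction, (\ref{restrict}) follows.

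Let $E_\eps$ be the following channel from $\A_\Omega$ to $\mathcal B(\Gamma)$. It prepares a Gaussian wave packet of position variance $\eps$ at the classical value $x$, keeps the $q$ modes, and puts the last factor in a fixed state. The restriction of $E_\eps\omega$ to $\A_\Omega$ is $\omega^\eps$.

Let $\Psi_n$ be $\tau_nE_\eps$, with the missing trace assigned to a fixed state. The missing trace tends to zero. Apply (\ref{restrict}) to $\sigma=E_\eps G_{Ah}-|h\cdot\partial\xi\rangle\langle h\cdot\partial\xi|$, and use (\ref{embed}). This gives the required bound.
\end{proof}

Let $B(t,s)$ be the closed ball in $\Theta$ with centre $t$ and radius $s$. For $B\subset\Theta$ put
\[
\Delta(k,k';B)=\inf_\Lambda\sup_{t\in B}\dd\big(\Lambda(\rho_t^{\otimes k}),\rho_t^{\otimes k'}\big).
\]
Also put $D_{r,a}(\theta)=D_r(\{Ah:|h|\le a\})$.

\begin{lemma}\label{local}
If $k\to\infty$ and $k'/k\to r$, then $\Delta(k,k';B(\theta,a/\sqrt k))\to D_{r,a}(\theta)$ uniformly for $\theta$ in compact sets. The limit is continuous in $\theta$.
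\end{lemma}

\begin{proof}
It suffices to show that $\Delta(k,k';B(t,a/\sqrt k))\to D_{r,a}(\theta)$ whenever also $t\to\theta$. Apply Lemma \ref{lan} with centre $t$ at both sample sizes. The local parameter $h$ at size $k$ becomes $h\sqrt{k'/k}\to\sqrt r\,h$ at size $k'$.

An amplifier $\Lambda$ gives the cloner $\Psi_{k'}\Lambda\Phi_k$, and a cloner $\Lambda$ gives the amplifier $\Phi_{k'}\Lambda\Psi_k$. By the triangle inequality, each passage increases the maximal loss over $|h|\le a$ by at most $o(1)$, uniformly in $\Lambda$.
\end{proof}

\subsection{Asymptotic cloner}

\begin{lemma}\label{estimator}
For each compact $C\subset\Theta$ there is a constant $b$ with the following property. From $k$ copies one can obtain an estimate $\hat\theta\in C$, taking finitely many values, such that $\mathrm E_t|\hat\theta-t|^2\le b/k$ for all $t\in C$.
\end{lemma}

\begin{proof}
The quotients $(\rho_t-\rho_{t'})/|t-t'|$, for $t\ne t'$ in $C$, have compact closure in trace norm. Each point of the closure is such a quotient or a derivative in a unit direction, so it is nonzero. By compactness, there are finitely many elements $0\le X_j\le1$ of $\M$ such that no point of the closure vanishes on all of them.

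Choose $j$ uniformly and perform the measurement $\{X_j,1-X_j\}$. The distribution $\pi(t)$ of $j$ and the outcome satisfies $|\pi(t)-\pi(t')|\ge\gamma|t-t'|$ on $C$, for some $\gamma>0$. Let $\hat\pi$ be the empirical distribution from $k$ copies, and let $\hat\theta\in C$ minimize $|\pi(\hat\theta)-\hat\pi|$. Then $\gamma|\hat\theta-t|\le2|\hat\pi-\pi(t)|$, and $\mathrm E_t|\hat\pi-\pi(t)|^2\le1/k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i)]
Fix a compact set $C$ and $0<\delta<1$. Put $k=\lfloor(1-\delta)n\rfloor$, and take any $a\ge(b/\delta^3)^{1/2}$. The cloner has two steps.
\begin{description}
\item[(I)] Obtain $\hat\theta$ from $n-k$ copies, as in Lemma \ref{estimator}.
\item[(II)] Apply to the other $k$ copies a channel whose maximal loss on $B(\hat\theta,a/\sqrt k)$ is within $\delta$ of $\Delta(k,n';B(\hat\theta,a/\sqrt k))$.
\end{description}

Let $t\in C$ be the true parameter, and let $\theta\in C$ satisfy $|t-\theta|\le a/\sqrt k$. With probability at least $1-\delta^2$ we have $|\hat\theta-t|\le a/\sqrt k$. In that case
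\[
t\in B(\hat\theta,a/\sqrt k)\subset B(\theta,3a/\sqrt k).
\]
Since $\dd^2$ is convex and at most $4$, the loss at $t$ is at most
\[
\Delta(k,n';B(\theta,3a/\sqrt k))+3\delta .
\]
Now apply Lemma \ref{local} with gain $r/(1-\delta)$, and then (\ref{continuity}). For all large $n$, and all such $\theta$ and $t$, the loss at $t$ is at most
\[
D_r(\theta)+2\big(1-(1-\delta)^{l/2}\big)^{1/2}+4\delta .
\]

Finally, take compact sets $C_j$ whose interiors increase to $\Theta$, numbers $\delta_j\downarrow0$, and admissible radii $a_j\ge j$. Let $j=j(n)\to\infty$ so slowly that the last bound holds for the $j$th construction at size $n$. The resulting cloners satisfy (i).
\end{proof}

\subsection{Local and global minimax property}

\begin{proof}[Proof of Theorem \ref{main}(ii) and (iii)]
By Lemma \ref{local}, the inner limit in (ii) is $D_{r,a}(\theta)$. By Lemma \ref{covariant}, it increases to $D_r(\theta)$ as $a\to\infty$.

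In (iii), the upper bound follows from (i). By (ii), the lower limit is at least $D_r(\theta)$ for every interior point $\theta$ of $C$. The function $D_r=\sup_aD_{r,a}$ is lower semicontinuous, by Lemma \ref{local}. So its supremum over the interior equals its supremum over $C$.
\end{proof}

Part (ii) uses Lemma \ref{lan} only with a fixed centre, so it needs only differentiability at $\theta$.

The theorem also holds when $\Theta$ is an $m$-dimensional $C^1$ submanifold of a Euclidean space, such as a whole unitary orbit. Apply Lemma \ref{lan} in a chart. The rescaled balls converge in Hausdorff distance to balls in the tangent space, which gives Lemma \ref{local}. The remaining proofs are unchanged.

\section{Discussion}

Two questions remain. For a family that is not invariant, the limiting trace norm loss is identified with the loss of the best covariant amplifier, but we have no finite dimensional formula for it. The proof of Theorem \ref{gauss} does not apply, since it uses multiplicativity and strict concavity of the fidelity. Also, points where the rank changes are excluded. Hence the worst case over the entire state space, which is open in \cite{FW}, is not determined here.

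\appendix
\section{Stochastic ordering of photon numbers}

We prove the one-mode ordering used in Lemma \ref{noise}. It is due to Gu\c t\u a and Matsumoto \cite{GM}.

Let $a$ be a thermal mode with mean photon number $\bar n$. Let $g_k(z)$ be the generating function of the photon number of $\sqrt r\,a+\sqrt{r-1}\,b^*$ when $b$ is in the state $|k\rangle$. Put $\nu=r\bar n+r-1$, so that $g_0(z)=1/(1+\nu(1-z))$.

If $b$ is instead in the thermal state $\sum_k(1-t)t^k|k\rangle\langle k|$, the output is thermal with mean $\nu+(r-1)t/(1-t)$. With $s=(r-1)/\nu\in(0,1]$, this gives
\[
\sum_kt^kg_k(z)=\frac1{(1-t)(1+\nu(1-z))+(r-1)t(1-z)}=\frac{g_0(z)}{1-t\,(1-s+sg_0(z))}.
\]
Hence $g_k=g_0\,(1-s+sg_0)^k$. The second factor is a probability generating function. So the output for $|k\rangle$ is distributed as the output for $|0\rangle$ plus an independent nonnegative variable.

\begin{thebibliography}{99}
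\bibitem{Alberti} P. M. Alberti, A note on the transition probability over $C^*$-algebras, Lett. Math. Phys. 7 (1983), 25--32.
\bibitem{AGHSV} B. Axelrod, S. Garg, Y. Han, V. Sharan and G. Valiant, On the statistical complexity of sample amplification, Ann. Statist. 52 (2024), 2767--2790.
\bibitem{BT} M. Berta and M. Tomamichel, The fidelity of recovery is multiplicative, IEEE Trans. Inform. Theory 62 (2016); arXiv:1502.07973.
\bibitem{BGA} P. Bowles, M. Gu\c t\u a and G. Adesso, Asymptotically optimal purification and dilution of mixed qubit and Gaussian states, Phys. Rev. A 84 (2011); arXiv:1102.2341.
\bibitem{CY} G. Chiribella and Y. Yang, Optimal asymptotic cloning machines, New J. Phys. 16 (2014), 063005.
\bibitem{FW} J. Fei and J. Wang, Asymptotically optimal mixed-state cloning, arXiv:2609.35986 (2026).
\bibitem{GKG} F. Girotti, J. Kiukas and M. Gu\c t\u a, Asymptotic statistical theory of irreducible quantum Markov chains, arXiv:2603.20761 (2026).
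\bibitem{GM} M. Gu\c t\u a and K. Matsumoto, Optimal cloning of mixed Gaussian states, Phys. Rev. A 74 (2006), 032305.
\bibitem{Helgeland} J. Helgeland, Additional observations and statistical information in the case of 1-parameter exponential distributions, Z. Wahrsch. Verw. Gebiete 59 (1982).
\bibitem{HLVG} Y. Herasymenko, J. Lin, P. Verduyn Lunel and D. Grinko, Approximate cloning of structured pure states, arXiv:2610.06723 (2026).
\bibitem{Holevo} A. S. Holevo, Probabilistic and Statistical Aspects of Quantum Theory, North-Holland, 1982.
\bibitem{KG} J. Kahn and M. Gu\c t\u a, Local asymptotic normality for finite dimensional quantum systems, Comm. Math. Phys. 289 (2009), 597--652.
\bibitem{LeCam} L. Le Cam, On the information contained in additional observations, Ann. Statist. 2 (1974), 630--649.
\bibitem{Lieb} E. H. Lieb, Gaussian kernels have only Gaussian maximizers, Invent. Math. 102 (1990), 179--208.
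\bibitem{Mammen} E. Mammen, The statistical information contained in additional observations, Ann. Statist. 14 (1986), 665--678.
\bibitem{Matsumoto} K. Matsumoto, An asymptotic theory of cloning of classical state families, arXiv preprint, July 2011.
\bibitem{RJD} S. Ragy, M. Jarzyna and R. Demkowicz-Dobrza\'nski, Compatibility in multiparameter quantum metrology, Phys. Rev. A 94 (2016), 052108.
\bibitem{Takesaki} M. Takesaki, Theory of Operator Algebras I, Springer, 1979.
\bibitem{Werner} R. F. Werner, Optimal cloning of pure states, Phys. Rev. A 58 (1998), 1827--1832.
\bibitem{YT} K. Yamaguchi and H. Tajima, Quantifying symmetry breaking with metric adjusted quantum geometric tensors, arXiv:2609.11926 (2026).
\end{thebibliography}

\end{document}
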